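\documentclass{article}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pmax}{\phi_{\max}}

\title{A Short Proof for Cooperative Multi-agent RL\\ with Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
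\maketitle

\begin{abstract}
Agents that can rarely consult a shared data buffer must learn from samples collected in advance. For potential games with a suboptimality gap, the main theorem of \citet{xiong2026} states that natural policy gradient with \textit{base policy prediction} finds an $\cO(\varepsilon)$-Nash equilibrium with $\cO(\varepsilon^{-3/4})$ communication rounds and $\widetilde{\cO}(\varepsilon^{-11/4})$ samples. We give a short, self-contained proof of these guarantees. It follows a single quantity, the estimated one-step improvement, and bounds the equilibrium gap by a variance. Estimation errors then enter only through their squares, so accuracy $\sqrt{\varepsilon}$ is enough. Each iteration can therefore have its own small batch of samples, and there is no need to merge or count base policies. With this sampling step the sample complexity falls to $\widetilde{\cO}(\varepsilon^{-2})$. The proof covers the original communication thresholds, for which the stated number of rounds needs a correction, and also a constant threshold, which achieves the stated number.
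\end{abstract}

\section{Introduction}
In cooperative multi-agent reinforcement learning (MARL), reading the rewards and actions of the whole team can be much more expensive than acting. \citet{xiong2026} address this with base policy prediction. When the agents communicate, they extrapolate their natural policy gradient (NPG) iterates and collect data along the predicted path. They then learn from these data by importance sampling until the prediction is out of date. The main theorem of that paper (Theorem~4.2 there) concerns potential games. It bounds the average equilibrium gap, the gap of the output, the number of communication rounds and the number of samples.

The original proof, the only one we know of, compares each noisy update with an exact update and applies two lemmas of \citet{sun2023} to the latter. This loses a term linear in the estimation error, and much of the later work deals with the consequences. Gradients must be estimated to accuracy $\varepsilon$, so the sample bound depends on merging base policies and counting the distinct ones. Possible losses of potential on long intervals must be balanced against gains on short ones. The output policy needs a separate two-sided comparison.

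We work with the noisy update directly. Let $g^t\ge0$ be the improvement that the agents estimate for step $t$, a number the algorithm already computes. Our contributions are as follows.
\begin{itemize}
\item We derive all four guarantees from three facts about $g^t$: its sum over the run is $\cO(\pmax)$, it bounds the squared movement of the policy, and it bounds the equilibrium gap up to the \emph{square} of the estimation error. Beyond elementary estimates, we use only the inequalities of Pinsker and Hoeffding.
\item The shorter argument gives better bounds (Table~\ref{table}). The sample complexity is $\widetilde{\cO}(\varepsilon^{-2})$, and the output policy satisfies the same bound as the average iterate.
\item We identify the changes that the original statement requires. Its sampling step can use $\Omega(\varepsilon^{-3})$ samples, and its thresholds can cause more rounds than stated (Appendix~\ref{app:original}). We use smaller batches, and one proof handles both the original thresholds and a flat choice. With the flat choice, all four bounds hold as originally stated.
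\end{itemize}

\begin{table}[t]\centering\footnotesize
\caption{Guarantees for potential games. Here $A=\sum_i|\cA_i|$, $L=\max\{1,\ln\frac1{n\varepsilon}\}$ and $\Delta\le\pmax\le M$. Absolute constants are omitted, as are logarithms in the sample complexity.}
\label{table}
\begin{tabular}{lccc}
\toprule
 & Output Gap & Sample Complexity & Communication Cost\\
\midrule
\citet{xiong2026}, as stated & $nM^2(1+\frac1{c\Delta})^2\varepsilon$ & $nM^3A/(\Delta\varepsilon^{11/4})$ & $n^{1/4}\pmax\varepsilon^{-3/4}$\\
\midrule
Theorem~\ref{thm:main}, original thresholds & $nM\pmax\varepsilon/(c\Delta)$ & $nM^3A/(\pmax\varepsilon^{2})$ & $n^{1/4}(\pmax L+M/L)\varepsilon^{-3/4}$\\
\midrule
Theorem~\ref{thm:main}, flat thresholds & $nM\pmax\varepsilon/(c\Delta)$ & $nM^3A/(\pmax\varepsilon^{2})$ & $n^{-1/4}\varepsilon^{-3/4}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\paragraph{Learning with Limited Communication} The model and the algorithm are due to \citet{xiong2026}. We also keep two ideas from their analysis: the changing condition bounds the importance weights, and an early communication round certifies progress in the potential. Lemma~\ref{lem:est} is essentially their argument. A related tradeoff between communication and descent underlies the lazily aggregated gradients of \citet{chen2018}.

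\paragraph{NPG in Potential Games} \citet{zhang2022} give rates in terms of the probability $c$ of a best response. \citet{sun2023} add the suboptimality gap $\Delta$ and obtain $\cO(1/\varepsilon)$ iterations with exact gradients. \citet[Lemmas~4.2 and~4.3]{cen2022} use the symmetrized KL divergence between consecutive policies to control both the drift of the rewards and the increase of the potential. Our Lemma~\ref{lem:budget} is a version of their estimate with noise and without regularization.

\paragraph{Noise and Variance} It is standard in nonconvex stochastic mirror descent that gradient noise costs only its square \citep{ghadimi2016}. The principle that a multiplicative update gains in proportion to a variance goes back to \citet{fisher1930}. Lemma~\ref{lem:gap} combines this principle with a lower bound on the variance in terms of the equilibrium gap. It replaces Lemma~3.2 of \citet{sun2023}, and it applies even when noise breaks ties between best responses.

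\section{Preliminaries}
There are $n\ge2$ agents with finite action sets $\cA_i$ and rewards $r_i:\prod_j\cA_j\to[0,R_{\max}]$. Put $A=\sum_i|\cA_i|$. All policies are product distributions $\pi=\prod_i\pi_i$. The marginalized reward of agent $i$ is $\ell_i(a,\pi)=\EE_{\bm a_{-i}\sim\pi_{-i}}[r_i(a,\bm a_{-i})]$.

The game is a \textit{potential game} (PG) if there is $\phi:\prod_j\cA_j\to[0,\pmax]$, extended to policies by expectation, such that for all $i$ and $\pi$,
\begin{equation}\label{eq:potential}
\ell_i(a,\pi)-\phi(a\times\pi_{-i})\quad\text{does not depend on }a\in\cA_i .
\end{equation}
Let $M=\max\{R_{\max},\pmax\}\ge1$. As in the original proof, we take the upper bound $\pmax$ to be at least $1$, which does not change $M$.

\begin{definition}[Equilibrium Gap]
$\Gap(\pi)=\max_i\big(\max_a\ell_i(a,\pi)-\langle\pi_i,\ell_i(\cdot,\pi)\rangle\big)$.
\end{definition}

A \textit{sample} is one play of a joint action $\bm a$. It writes $\bm a$ and fresh unbiased estimates $\hat r_i\in[0,R_{\max}]$ of the $r_i(\bm a)$ to a shared buffer. The agents can read the buffer only in a \textit{communication round}.

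We use Pinsker's inequality, $\|P-Q\|_1^2\le2\KL(P\|Q)$, and Hoeffding's inequality: the mean of $N$ i.i.d.\ variables in $[0,B]$ is more than $\xi$ from its expectation with probability at most $2e^{-2N\xi^2/B^2}$. Over product distributions, KL divergence is additive and $\ell_1$ distance is subadditive. Finally,
\begin{equation}\label{eq:lip}
|\EE_Pf-\EE_Qf|\le\tfrac B2\|P-Q\|_1\qquad\text{whenever }0\le f\le B .
\end{equation}

\section{Potential Games}
\subsection{Base Policy Prediction with Small Batches}
Algorithm~\ref{alg} runs NPG with estimates $\hat\ell_i^t$ of the vectors $\ell_i^t=\ell_i(\cdot,\pi^t)$. Its iterations are divided into \textit{intervals}, and the agents communicate only at the start of an interval. Afterwards they hold the same data, so each of them can compute all the updates.

\begin{algorithm}[t]
\caption{NPG with base policy prediction \citep{xiong2026}, one batch per iteration}
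\label{alg}
\begin{algorithmic}[1]
\STATE Start from any product policy $\pi^0$.
\FOR{$t=0,1,\dots,T-1$}
\IF{$t=0$, or Eq.~\ref{eq:condition} holds with $k=t-s$}
\STATE Start a new interval: $s\gets t$.
\STATE Collect the batch $\cD_{s,0}$, communicate, and compute $\hat\ell^s$ by Eq.~\ref{eq:is}.
\STATE Collect independent batches $\cD_{s,k}$ for all integers $1\le k<\tau$, and communicate.
\ENDIF
\STATE Compute $\hat\ell^t$ from $\cD_{s,t-s}$ by Eq.~\ref{eq:is}.
\STATE Set $\pi_i^{t+1}(a)\propto\pi_i^t(a)\exp(\eta\hat\ell_i^t(a))$ for each $i$.
\STATE Set $g_i^t=\langle\pi_i^{t+1}-\pi_i^t,\hat\ell_i^t\rangle$ and $g^t=\sum_ig_i^t$.
\ENDFOR
\STATE \textbf{Return} $\pi^{t^*}$, where $t^*\in\arg\min_{1\le t\le T-1}g^t$.
\end{algorithmic}
\end{algorithm}

\paragraph{Base Policy Prediction} In an interval that starts at time $s$, the prediction of $\pi_i^{s+k}$ is
\[
\tilde\pi_i^{s,k}(a)\propto\pi_i^s(a)\exp\big(\eta k\,\hat\ell_i^s(a)\big).
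\]
The base policy $\overline\pi_i^{s,k}$ is any distribution computed from $\tilde\pi_i^{s,k}$ such that $\overline\pi_i^{s,k}\ge(1-\varepsilon)\tilde\pi_i^{s,k}$. One may simply take $\overline\pi=\tilde\pi$. The clipped vector in Eq.~3 of \citet{xiong2026} satisfies this inequality and has total mass at most one, so it also qualifies once normalized.

For each $i$ and $a\in\cA_i$, the \textit{batch} $\cD_{s,k}$ contains $N$ independent samples from $a\times\overline\pi_{-i}^{s,k}$. At time $t=s+k$, these $N$ samples give the estimate
\begin{equation}\label{eq:is}
\hat\ell_i^t(a)=\frac1N\sum_{m=1}^N\frac{\pi_{-i}^t(\bm a_{-i}^m)}{\overline\pi_{-i}^{s,k}(\bm a_{-i}^m)}\,\hat r_i^m .
\end{equation}

\paragraph{Changing Condition} A new interval starts at time $s+k$ if
\begin{equation}\label{eq:condition}
\underbrace{\max_i\|\hat\ell_i^{s+k-1}-\hat\ell_i^s\|_\infty\ge\theta_k}_{\text{(A)}}\qquad\text{or}\qquad\underbrace{k\ge\tau}_{\text{(B)}} .
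\end{equation}
With $L=\max\{1,\ln\frac1{n\varepsilon}\}$, we consider two choices of thresholds:
\begin{align*}
\text{original:}&\qquad\tau=\frac1{(n\varepsilon)^{1/4}\pmax L},&\theta_k&=\frac{16}{(n-1)k\pmax L};\\
\text{flat:}&\qquad\tau=(n/\varepsilon)^{1/4},&\theta_k&=M/\tau .
\end{align*}

\paragraph{Relation to the Original Algorithm} The update, the prediction, the estimator, the form of the changing condition and the output rule are those of \citet{xiong2026}. We settle three details so that the procedure is well defined. Base policies are normalized. An interval uses two rounds, because the prediction needs $\hat\ell^s$. The logarithm in $L$ is floored at $1$, because it vanishes at $\varepsilon=1/n$.

Apart from the optional flat thresholds, the one substantive change is the sampling step. The original draws a batch with $N=\Theta(\varepsilon^{-2})$ for each distinct base policy with $k\le T$. We draw a batch for each $k<\tau$, since (B) prevents later ones from being read, and we allow $N$ to be as small as $\widetilde\cO(\varepsilon^{-1})$.

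\subsection{Theoretical Results}
We make the same assumption as \citet{sun2023} and \citet{xiong2026}.

\begin{assumption}\label{assum}
There are $c,\Delta>0$ such that for all $i$ and $1\le t\le T$, the maximizers of $\ell_i^t$ have total probability at least $c$ under $\pi_i^t$, and every other action is at least $\Delta$ below the maximum.
\end{assumption}

By Eq.~\ref{eq:potential}, no two entries of $\ell_i^t$ differ by more than $\pmax$, so we take $\Delta\le\pmax$.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le\min\{1/n,1/4\}$ and $\delta\in(0,1)$. Run Algorithm~\ref{alg} with either choice of thresholds and
\[
\eta=\frac1{2nM},\qquad T=\Big\lceil\frac2\varepsilon\Big\rceil,\qquad N\ge N_0:=\Big\lceil\frac{8e^6nM^2}{\varepsilon}\ln\frac{2AT}\delta\Big\rceil .
\]
With probability at least $1-\delta$, the following statements hold.
\begin{enumerate}
\item[(i)] If the run satisfies Assumption~\ref{assum}, then
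\[
\max\Big\{\frac1{T-1}\sum_{t=1}^{T-1}\Gap(\pi^t),\ \Gap(\pi^{t^*})\Big\}\le\frac{7nM\pmax}{c\Delta}\,\varepsilon .
\]
\item[(ii)] The number of communication rounds is at most $10\,n^{-1/4}\varepsilon^{-3/4}$ for the flat thresholds, and $\cO\big(n^{1/4}(\pmax L+M/L)\varepsilon^{-3/4}\big)$ for the original thresholds.
\item[(iii)] For $N=N_0$, the number of samples is $\cO\Big(\dfrac{nM^3A\ln(2AT/\delta)}{\pmax\varepsilon^2}\Big)$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

Under the same hypotheses, Theorem~4.2 of \citet{xiong2026} states the bounds
\[
8n\varepsilon M^2\Big(1+\frac1{c\Delta}\Big),\quad
28n\varepsilon M^2\Big(1+\frac1{c\Delta}\Big)^2,\quad
\cO\Big(\frac{n^{1/4}\pmax}{\varepsilon^{3/4}}\Big),\quad
\widetilde\cO\Big(\frac{nM^3A\log(1/\delta)}{\varepsilon^{11/4}\Delta}\Big)
\]
for the average gap, the output gap, the rounds and the samples, respectively. Since $\max\{1,\Delta\}\le\pmax\le M$, Theorem~\ref{thm:main} with flat thresholds implies all four. With the original thresholds it implies both gap bounds and the sample bound, while the communication bound has a logarithm and a term in $M$. Appendix~\ref{app:original} shows that, for those thresholds, neither the logarithm nor some dependence on $M$ can be avoided.

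\section{Conclusion}
The guarantees of base policy prediction in potential games follow from one bound on the total estimated improvement. Measuring the equilibrium gap by a variance makes small batches sufficient, which shortens the proof and lowers the sample complexity. We have not revisited the extension to Markov cooperative games in \citet{xiong2026}, which uses the potential game algorithm as an oracle.

\newpage
\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Analysis of the PG Algorithm}
\subsection{Proof of Theorem~\ref{thm:main}}
The target accuracy is $\xi=\frac14\sqrt{\varepsilon/n}$. Write $\rho=(n\varepsilon)^{1/4}\le1$, and set $\theta=M/\tau$ for the flat thresholds and $\theta=\rho/n$ for the original ones. In both cases,
\begin{equation}\label{eq:thresholds}
\theta_k\ge\theta\ge4\xi\quad(1\le k<\tau),\qquad\qquad(n-1)\eta\sum_{2\le k<\tau}\theta_k\le1 .
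\end{equation}
For the flat thresholds this follows from $\theta\ge(\varepsilon/n)^{1/4}$ and $n\eta M=1/2$. For the original ones, the first part follows from $\theta_k\ge16\rho/(n-1)$ and $4\xi=\rho^2/n$. The second follows from $\sum_{2\le k<\tau}1/k\le\ln(1/\rho)\le L/4$ and $\eta\le1/4$.

\paragraph{Estimation Error} The first lemma is the only probabilistic step.

\begin{lemma}\label{lem:est}
With probability at least $1-\delta$, we have $\|\hat\ell_i^t-\ell_i^t\|_\infty\le\xi$ for all $i$ and $0\le t<T$.
\end{lemma}
\begin{proof}
Let $t=s+k$ lie in the interval that starts at $s$. Then $\pi_i^t\propto\tilde\pi_i^{s,k}e^h$, where $h=\eta\sum_{j=2}^k(\hat\ell_i^{s+j-1}-\hat\ell_i^s)$. The changing condition failed at times $s+1,\dots,s+k$, so Eq.~\ref{eq:thresholds} gives $\|h\|_\infty\le1/(n-1)$. Since $1/(1-\varepsilon)\le1+1/(n-1)$,
\[
\pi_i^t\le e^{2/(n-1)}\,\tilde\pi_i^{s,k}\le e^{3/(n-1)}\,\overline\pi_i^{s,k}.
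\]
Hence the weights in Eq.~\ref{eq:is} are always at most $e^3$.

Condition on the batches used by iterations $0,\dots,t-1$. They determine $s$, $\pi^t$ and $\overline\pi^{s,k}$. None of those iterations uses $\cD_{s,k}$, so we may regard it as drawn at time $t$. The terms of Eq.~\ref{eq:is} are then i.i.d., lie in $[0,e^3M]$ and have mean $\ell_i^t(a)$. By Hoeffding's inequality, the error exceeds $\xi$ with probability at most $2\exp(-2N\xi^2/(e^6M^2))\le\delta/(AT)$. Sum over the $AT$ triples $(t,i,a)$.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:est}.

\paragraph{Total Improvement} The next lemma shows that $g^t$ controls the movement of the policy and has a bounded sum.

\begin{lemma}\label{lem:budget}
We have $g_i^t\ge0$, $\ \|\pi^{t+1}-\pi^t\|_1^2\le\eta g^t$, and $\ \sum_{t=0}^{T-1}g^t\le\frac32\pmax$.
\end{lemma}
\begin{proof}
On the common support of the two policies, $\ln(\pi_i^{t+1}/\pi_i^t)$ differs from $\eta\hat\ell_i^t$ by a constant. Therefore
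\[
\eta g_i^t=\KL(\pi_i^{t+1}\|\pi_i^t)+\KL(\pi_i^t\|\pi_i^{t+1}),
\]
and summing over $i$ gives the same identity for $g^t$ and the joint policies. Put $d_i=\pi_i^{t+1}-\pi_i^t$. Pinsker's inequality yields $\|d_i\|_1^2\le\eta g_i^t$ and $\|\pi^{t+1}-\pi^t\|_1^2\le\eta g^t$. In particular, $D=\sum_i\|d_i\|_1$ satisfies $D^2\le n\eta g^t=g^t/(2M)$.

Now replace $\pi_i^t$ by $\pi_i^{t+1}$ one agent at a time. The $i$-th replacement changes the potential by
\[
\big\langle d_i,\ \phi(\cdot\times\pi_{<i}^{t+1}\times\pi_{>i}^t)\big\rangle
\ \ge\ \big\langle d_i,\ \phi(\cdot\times\pi_{-i}^t)\big\rangle-\frac{\pmax}2\|d_i\|_1\sum_{j<i}\|d_j\|_1 ,
\]
where we used Eq.~\ref{eq:lip}. By Eq.~\ref{eq:potential}, the inner product on the right equals $\langle d_i,\ell_i^t\rangle\ge g_i^t-\xi\|d_i\|_1$. Summing over $i$ and using $\xi D\le\xi^2+D^2/4$, we get
\[
\phi(\pi^{t+1})-\phi(\pi^t)\ \ge\ g^t-\xi D-\tfrac14\pmax D^2\ \ge\ \tfrac34g^t-\xi^2 .
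\]
Finally, $T\le3/\varepsilon$ gives $T\xi^2\le1/8$, so summing over $t$ yields $\sum_tg^t\le\frac43(\pmax+\frac18)\le\frac32\pmax$.
\end{proof}

\paragraph{Communication Complexity} Let $K$ be the number of intervals, so that there are at most $2K$ rounds. At most $T/\tau$ intervals have length at least $\tau$. Any other interval $I=\{s,\dots,s+k-1\}$, except possibly the last, was ended by (A) with $k<\tau$. For some $i$, Eq.~\ref{eq:thresholds}, Eq.~\ref{eq:lip}, Lemma~\ref{lem:budget} and the Cauchy--Schwarz inequality then give
\[
\theta\le\|\hat\ell_i^{s+k-1}-\hat\ell_i^s\|_\infty\le2\xi+\frac M2\|\pi^{s+k-1}-\pi^s\|_1\le\frac\theta2+\frac M2\Big(\tau\eta\sum_{t\in I}g^t\Big)^{1/2}.
\]
Thus $\sum_{t\in I}g^t\ge2n\theta^2/(M\tau)$. The $g^t$ are nonnegative and sum to at most $\frac32\pmax$, so
\begin{equation}\label{eq:K}
K\le1+\frac T\tau+\frac{\pmax M\tau}{n\theta^2}.
\end{equation}
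For the flat thresholds, the last term is at most $\tau^3/n=1/(\varepsilon\tau)$, and $1/(\varepsilon\tau)\ge1$. Hence $K\le5/(\varepsilon\tau)=5n^{-1/4}\varepsilon^{-3/4}$. For the original thresholds, substitution gives $K\le1+(3\pmax L+M/L)\rho/\varepsilon$, where $\rho/\varepsilon=n^{1/4}\varepsilon^{-3/4}$. This proves (ii).

\paragraph{Convergence} We compare both the equilibrium gap and $g^t$ with a variance.

\begin{lemma}\label{lem:gap}
Under Assumption~\ref{assum}, $\ c\Delta\,\Gap(\pi^t)\le8nMg^t+2\xi^2$ for $1\le t<T$.
\end{lemma}
\begin{proof}
Let $i$ attain the maximum in $\Gap(\pi^t)$, and draw $a,b$ independently from $\pi_i^t$. All variances are under $\pi_i^t$. Put $X=\max\ell_i^t-\ell_i^t(a)$ and $Y=\max\ell_i^t-\ell_i^t(b)$. Each of $X,Y$ vanishes with probability at least $c$ and is otherwise at least $\Delta$. Since $(X-Y)^2\ge X^2\II\{Y=0\}+Y^2\II\{X=0\}$,
\[
\Var(\ell_i^t)=\tfrac12\EE[(X-Y)^2]\ge c\,\EE[X^2]\ge c\Delta\,\EE[X]=c\Delta\,\Gap(\pi^t).
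\]
Next let $u=\hat\ell_i^t$, and note that $\eta(\max u-\min u)\le\eta(M+2\xi)\le1/2$. The update rule and the mean value theorem give
\[
g_i^t=\frac{\EE\big[(u(a)-u(b))(e^{\eta u(a)}-e^{\eta u(b)})\big]}{2\,\EE[e^{\eta u(a)}]}\ge\eta\,e^{-\eta(\max u-\min u)}\,\Var(u)\ge\frac\eta2\Var(u).
\]
Hence $\Var(\ell_i^t)\le2\Var(u)+2\Var(\ell_i^t-u)\le4g_i^t/\eta+2\xi^2\le8nMg^t+2\xi^2$.
\end{proof}

Since $\varepsilon\le1/4$, we have $T-1\ge7/(4\varepsilon)$. By Lemma~\ref{lem:budget}, the average of $g^1,\dots,g^{T-1}$ is at most $\frac67\pmax\varepsilon$, and so is their minimum $g^{t^*}$. By Lemma~\ref{lem:gap}, both the average gap and $\Gap(\pi^{t^*})$ are at most
\[
\frac1{c\Delta}\Big(\frac{48}7nM\pmax\varepsilon+\frac\varepsilon{8n}\Big)\le\frac{7nM\pmax}{c\Delta}\,\varepsilon .
\]
This proves (i).

\paragraph{Sample Complexity} Since $K\le T$, the algorithm collects $K\lceil\tau\rceil\le T+K\tau$ batches. Our bounds on $K$ give $K\tau\le5/\varepsilon$ for the flat thresholds, and $K\tau\le\tau+(3+M/\pmax)/\varepsilon$ for the original ones, where $\tau\le1/\varepsilon$. So there are $\cO(M/(\pmax\varepsilon))$ batches of $AN_0$ samples each. This proves (iii) and completes the proof of Theorem~\ref{thm:main}. \qed

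\section{Remarks on the Original Parameters}\label{app:original}
This appendix is not used in the proof. It explains why the sampling step and the thresholds must change if all four original bounds are to hold.

\paragraph{Sampling Step} Assumption~\ref{assum} allows tied best responses, and then merging equal base policies may save nothing. Let $n=2$ and $\cA_i=\{1,2,3\}$, with common reward $\frac14(1+\II\{a_1\ne3\}+\II\{a_2\ne3\})$, observed with uniform noise on $[-\frac14,\frac14]$. Take $M=1$, a uniform initial policy, $T=2/\varepsilon$, and estimates with the original accuracy $\varepsilon<1/8$. The assumption holds with $c=2/3$ and $\Delta=1/4$.

Almost surely, agent 1's first estimates for actions $1$ and $2$ differ by some $d\neq0$, and $|d|\le2\varepsilon$. The ratio of their predicted probabilities is $e^{\eta kd}\in[1/e,e]$ for $0\le k\le T$. Both probabilities stay above the clipping level $\varepsilon/3$, so the $T+1$ base policies are distinct. With $N=\Theta(\varepsilon^{-2})$, the first interval alone uses $\Omega(\varepsilon^{-3})$ samples.

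\paragraph{Threshold (B)} There are always at least $T/\lceil\tau\rceil$ intervals. For the original $\tau$ and fixed $n$ and $\pmax$, this is of order $\varepsilon^{-3/4}\ln(1/\varepsilon)$. The logarithm appears in the appendix of \citet{xiong2026}, though not in their statement.

\paragraph{Threshold (A)} Let $n=2$, $\cA_i=\{0,1\}$, $r_2=\phi=(a_1+a_2)/2$ and $r_1=\phi+(1/\varepsilon-1)a_2$, with a uniform initial policy. Then $\pmax=1$, $M=1/\varepsilon$ and $\eta=\varepsilon/4$. On the event of Lemma~\ref{lem:est}, where $\xi<0.09$, each agent's log-odds of action $1$ increase by between $\eta/4$ and $\eta$ per step. They therefore stay in $[0,3/4]$, and the assumption holds with $c=\Delta=1/2$.

The logistic function has slope at least $1/5$ on $[0,3/4]$. So in each step $\pi_2^t(1)$ grows by at least $\varepsilon/80$, and each entry of $\ell_1^t$ grows by at least $1/100$. As $0.59-2\xi>16/60\ge\theta_{60}$, the original thresholds end every interval within $60$ steps. This gives $\Omega(1/\varepsilon)$ rounds with $n$ and $\pmax$ constant, so a bound of order $\varepsilon^{-3/4}$ for these thresholds must depend on $M$.

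\end{document}
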